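# The Price of Not Knowing Symmetry in Generalized Linear Bandits with Heavy-tailed Rewards

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study generalized linear bandits whose noise has a bounded $(1+\epsilon)$-th moment for some $\epsilon\in(0,1)$. The best regret grows as $\sqrt T$ if the noise is symmetric, and as $T^{1/(1+\epsilon)}$ otherwise. We determine what a single algorithm can achieve in both cases at once. Suppose that its regret is $B$ under symmetric noise and $A$ under general noise. When the decision sets may react to the past, the optimal trade-off in dimension $d$ is $AB^\epsilon=\widetilde\Theta(d^{(1+3\epsilon)/2}T)$. When the decision set and the noise laws are fixed in advance, it is $AB^\epsilon=\widetilde\Theta(d^{(1+\epsilon)/2}T)$, until $A$ reaches the best known unconstrained bound. The same $A$ is therefore compatible with a $B$ that is $d$ times smaller. For the identity link, the second trade-off also holds for every sequence of decision sets fixed in advance. The factor $d$ comes from a construction in which asymmetric rewards imitate symmetric ones even after $\Omega(d)$ outliers have been observed.

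## 1 Introduction

In a bandit problem, an agent repeatedly selects an arm and observes the reward of that arm alone. Generalized linear bandits (GLB) describe the arms by feature vectors. At round $t$ the agent receives a set $\mathcal D_t\subset\mathbb R^d$, plays $x_t\in\mathcal D_t$, and observes
$$y_t=\mu(x_t^\top\theta_*)+\eta_t ,$$
where $\mu$ is a known link function, $\theta_*$ is unknown, and $\eta_t$ is centered noise. The regret is
$$R(T)=\sum_{t=1}^T\Big(\max_{x\in\mathcal D_t}\mu(x^\top\theta_*)-\mu(x_t^\top\theta_*)\Big).$$

For noise with only $1+\epsilon$ moments, Xue et al. (2023) gave two algorithms with regret $\widetilde O(dT^{1/(1+\epsilon)})$. CRTM truncates rewards, and allows asymmetric noise and changing decision sets. CRMM replays arms and takes medians, and requires symmetric noise and a static set. The authors leave the removal of its symmetry requirement to future work.

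Under symmetry, the exponent of CRMM is not the best possible, since Zhong et al. (2021) obtain $\widetilde O(d\sqrt T)$. But an agent is seldom told whether its rewards are symmetric. We therefore ask how far the bound for symmetric noise can be improved by an algorithm that also tolerates asymmetric noise. Table 1 gives the answer, with
$$\bar R=d^{\frac{1+3\epsilon}{2(1+\epsilon)}}\,T^{\frac1{1+\epsilon}} .$$

**Table 1.** Regret bounds for large $T$, without logarithmic factors. The last three rows have matching lower bounds.

| | Symmetric noise | General noise | Decision sets | Model |
|---|---|---|---|---|
| Zhong et al. (2021) | $d\sqrt T$ | none | static | GLB |
| CRMM | $dT^{1/(1+\epsilon)}$ | none | static | GLB |
| CRTM | $dT^{1/(1+\epsilon)}$ | $dT^{1/(1+\epsilon)}$ | adaptive | GLB |
| Tajdini et al. (2025) | $\bar R$ | $\bar R$ | static | linear |
| This work | $B\in[d\sqrt T,\bar R]$ | $d^{(1+3\epsilon)/2}TB^{-\epsilon}$ | adaptive | GLB |
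| This work | $B\in[d\sqrt T,\bar R/d]$ | $d^{(1+\epsilon)/2}TB^{-\epsilon}$ | static | GLB |
| This work | $B\in[d\sqrt T,\bar R/d]$ | $d^{(1+\epsilon)/2}TB^{-\epsilon}$ | oblivious | linear |

Our contributions are the following.

- We prove two lower bounds, valid for every admissible link. Both imply that regret of order $\sqrt T$ under symmetry forces regret of order $T^{1-\epsilon/2}$ in general. Conversely, an extension of CRMM that keeps the exponent $1/(1+\epsilon)$ for asymmetric noise cannot improve it for symmetric noise.
- We give two algorithms that attain these bounds in $d$, $T$ and $B$ simultaneously.
- We separate adaptive from oblivious environments. For large $T$, an algorithm with general regret $\widetilde O(\bar R)$ gains at most logarithmic factors from symmetry in adaptive environments. It can gain a factor $d$, and no more, in static environments and in oblivious linear ones.

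## 2 Related Work

### 2.1 Generalized Linear Bandits

Filippi et al. (2010) introduced the model. Zhang et al. (2016) and Jun et al. (2017) made the estimation online by using the online Newton step (ONS) of Hazan et al. (2007). Our estimator is a clipped version of the update in these papers and in Xue et al. (2023). For exploration we use the gap-weighted optimal design of Foster et al. (2021) and Zhu et al. (2022).

### 2.2 Bandit Learning with Heavy-tailed Rewards

Bubeck et al. (2013) treated finitely many arms, and our hard instances use their device of rare, large rewards. Medina and Yang (2016) and Shao et al. (2018) treated linear bandits. Tajdini et al. (2025) observed that the $\Omega(dT^{1/(1+\epsilon)})$ bound of Shao et al. uses a moment of order $d$. For a constant moment and a static set, they proved the upper bound $\widetilde O(\bar R)$ and the lower bound $\Omega(d^{2\epsilon/(1+\epsilon)}T^{1/(1+\epsilon)})$. Further algorithms appear in Wang et al. (2025), Tani and Futami (2026) and Zheng et al. (2026).

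The closest trade-offs concern finitely many arms with an unknown range (Hadiji and Stoltz, 2023) or unknown moment parameters (Genalti et al., 2024; Genalti and Metelli, 2026; Do and Nguyen, 2026). A standard argument there hides a rare reward in an arm that looks suboptimal. Theorem 1 averages this argument over a sphere. Theorem 2 needs a different construction, because the agent sees many of the rare rewards. To our knowledge, the trade-off for unknown symmetry has not been determined before.

Our second algorithm combines three ideas from elsewhere. These are averaging along a greedy policy (Jiang et al., 2017; Hanna et al., 2023), weight doubling as in online set cover (Alon et al., 2003), and precision sampling (Andoni et al., 2011).

## 3 Lower Bounds and Algorithms

We state the model, then the lower bounds, and then the two algorithms. All proofs are in the supplementary material.

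### 3.1 Learning Model

As in the analysis of Xue et al. (2023), rewards are restricted only through their means and moments. We rescale so that the norm and moment bounds equal one.

**Assumption 1.** Each $\mathcal D_t$ is a nonempty compact subset of the Euclidean unit ball, and $\|\theta_*\|\le1$.

**Assumption 2.** There are $0<\kappa\le L$ such that $\kappa(z'-z)\le\mu(z')-\mu(z)\le L(z'-z)$ for $-1\le z\le z'\le1$.

**Assumption 3.** Given the past and $x_t=x$, the noise $\eta_t$ has a law $P_{t,x}$ with mean zero and $(1+\epsilon)$-th absolute moment at most $1$.

An environment is *symmetric* if every $P_{t,x}$ is symmetric about zero. We consider three nested families of environments.

- **Adaptive:** $\mathcal D_t$ and $P_{t,x}$ may depend on earlier arms and rewards.
- **Oblivious:** all $\mathcal D_t$ and $P_{t,x}$ are fixed in advance. The agent still sees the sets one at a time.
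- **Static:** the environment is oblivious and all $\mathcal D_t$ are equal.

For an algorithm and a family, $R_{\rm all}$ is the supremum of $\mathbb E R(T)$ over the family, and $R_{\rm sym}$ is the supremum over its symmetric members. Algorithms may be randomized and know $\mu,\epsilon,d,T$.

We assume $T\ge d\ge2$ and $\epsilon\in(0,1)$, and write
$$p=1+\epsilon,\qquad q=1+1/\epsilon>2,\qquad \ell=\ln(3T),\qquad f_\theta(x)=\mu(x^\top\theta),\qquad f_*=f_{\theta_*}.$$
Thus $\bar R=\sqrt d\,T(d/T)^{1/q}$. The point of $[-\tau,\tau]$ nearest to $z$ is $[z]_\tau$. Positive constants $c,C,C_0,C_1,\dots$ depend only on $\epsilon,\kappa,L$, and the unnumbered ones may change between occurrences. The notation $\widetilde O$ also hides powers of $\ell$.

### 3.2 Lower Bounds

**Theorem 1.** *In each of the three families, every algorithm satisfies*
$$R_{\rm all}\ge c\min\big\{T,\ d^{\frac{1+\epsilon}2}\,T\,R_{\rm sym}^{-\epsilon}\big\}.$$

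**Remark:** The symmetric instance in the proof has Gaussian noise. For fixed $d$, any algorithm with the guarantee of CRTM therefore has regret $\widetilde\Omega(T^{1/(1+\epsilon)})$ on some Gaussian instance.

In that construction, a single outlier exposes the asymmetric instance. To obtain more, we let the symmetric instance produce outliers at the same rate, so that only their signs carry information. After each outlier, the environment deletes the direction of the arm that produced it. What the agent has learned is then irrelevant to the remaining arms, and the signs look like fair coins.

**Theorem 2.** *In adaptive environments, every algorithm satisfies*
$$R_{\rm all}\ge \frac c\ell\min\big\{T,\ d^{\frac{1+3\epsilon}2}\,T\,R_{\rm sym}^{-\epsilon}\big\}.$$

**Remark:** Only the decision sets adapt in these instances, and each arm has one fixed reward law. Since $R_{\rm sym}\le R_{\rm all}$, the endpoint of this trade-off is $R_{\rm all}=\widetilde\Omega(\min\{T,\bar R\})$.

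### 3.3 Auditing by Regression

Both algorithms follow an estimator that is reliable under symmetry, and spend part of their regret checking it. They share three components.

**Estimator.** $\mathrm{ONS}(\tau)$ starts from $\theta=0$ and $V=I$. When fed $(x,y)$, it adds $\frac\kappa2xx^\top$ to $V$. It then replaces $\theta$ by the projection of $\theta+[y-f_\theta(x)]_\tau V^{-1}x$ onto the unit ball, in the norm $\|z\|_V=\sqrt{z^\top Vz}$. Its current prediction is $f_\theta$. We put $\tau_0=2+2L$.

**Design.** Given a prediction $\hat f_t=f_{\hat\theta_t}$, let $\hat g_t(x)=\max_{\mathcal D_t}\hat f_t-\hat f_t(x)$. For $\Delta>0$, put $\omega(x)=\Delta/(\Delta+\hat g_t(x))$. The theorem of Kiefer and Wolfowitz (1960), applied to the vectors $\sqrt{\omega(x)}\,x$, gives a finitely supported law $\nu$ on $\mathcal D_t$ with
$$\omega(x)(x^\top z)^2\le d\,\mathbb E_{x'\sim\nu}\big[\omega(x')(x'^\top z)^2\big]\quad\text{for all }x\in\mathcal D_t,\ z\in\mathbb R^d. \tag{1}$$
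The law $\lambda_t^\Delta$ gives mass $\nu(x)\omega(x)$ to each $x$, and adds the remaining mass to a maximizer of $\hat f_t$. We put $\Delta_0=d/\sqrt T$.

**Trials.** A *trial* is a procedure that plays until it raises an alarm. We run up to $\lceil\log_2T\rceil$ trials in succession, each from scratch. If all of them raise alarms, we switch to a *fallback*. It feeds every round to $\mathrm{ONS}((T/d)^{1/p})$ and plays from the corresponding design $\lambda_t^{\bar R/T}$.

The two algorithms differ only in their trials. The first compares the estimator with a slower one that does not need symmetry.

> **Algorithm 1: Audit by Regression (ABR), one trial**
>
> **Input:** $B\ge d\sqrt T$. Set $\delta=\max\{(d^{3/2}/B)^\epsilon,(d/T)^{1/q}\}$, $\Delta=\sqrt d\,\delta$, $\rho=d\delta^{-q}/T$ and $\Gamma=C_0d\ell\delta^{2-q}$.
>
> 1. Start $\mathrm{ONS}(\tau_0)$, with predictions $\hat f_t$, and $\mathrm{ONS}(\delta^{-1/\epsilon})$, with predictions $\tilde f_t$.
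> 2. Declare each round an *audit round* with probability $\rho$. Draw $x_t$ from $\frac12(\lambda_t^{\Delta_0}+\lambda_t^\Delta)$ in audit rounds, and from $\lambda_t^{\Delta_0}$ otherwise.
> 3. Feed every round to the first estimator, and the audit rounds to the second.
> 4. Raise an alarm when the sum of $(\hat f_t(x_t)-\tilde f_t(x_t))^2$ over audit rounds exceeds $\Gamma$.

**Theorem 3.** *For every $B\ge d\sqrt T$, in adaptive environments, ABR satisfies*
$$R_{\rm sym}\le C\ell B,\qquad R_{\rm all}\le C\ell^2\big(d^{\frac{1+3\epsilon}2}TB^{-\epsilon}+\bar R\big).$$

**Remark:** Together with Theorem 2 and the trivial bound $2LT$, this determines the adaptive trade-off for all $B\ge d\sqrt T$.

### 3.4 Auditing by Policy Replay

ABR checks its estimator by learning $d$ parameters a second time. With a static set, one could instead replay an arm and check a single mean. Arms may never return when the sets change, but the greedy policy of a candidate parameter can still be replayed. The difficulty is to choose the candidates before the future sets are known.

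Let $\mathcal N$ be a $1/T$-net of the unit ball with at most $(3T)^d$ points. Given $B\ge d\sqrt T$, set
$$m=\lceil d\log_2(3T)\rceil,\qquad n=\Big\lceil\frac T{m+1}\Big\rceil,\qquad W=C_1d\ell,\qquad u=(1+2L)^p,$$
$$\delta=\max\Big\{\Big(\frac{\sqrt d}B\Big)^{\epsilon},\ C_4\ell^{3/2}\Big(\frac dT\Big)^{1/q},\ C_4\ell^{3/2}\frac d{\sqrt T}\Big\},$$
$$\Delta=4\sqrt W\delta,\qquad \beta=\frac{2\ell}{\Delta^2},\qquad \gamma=\frac{C_3\beta d\ell}n .$$
The constants $C_1,\dots,C_5\ge1$ are chosen sufficiently large, in this order.

**Tests.** A *test* $k$ has an owner $\theta_k\in\mathcal N$, a weight $w_k$, and a set of rounds $I_k$ that starts empty. Initially, each point of $\mathcal N$ owns one open test of weight $2^{-m}$.

Let $x_t^k$ maximize $x^\top\theta_k$ over $\mathcal D_t$, with a fixed rule for ties. An open test is *active* at round $t$ if $f_{\theta_k}(x_t^k)\ge\max_{\mathcal D_t}\hat f_t+\Delta$. Define
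$$e_k(\theta)=\frac1n\sum_{t\in I_k}\big(f_\theta(x_t^k)-\hat f_t(x_t^k)\big),\qquad Q(\theta)=\sum_{k\text{ closed}}w_ke_k(\theta)^2 .$$
Test $k$ *closes* as soon as $e_k(\theta_k)\ge\Delta$. Simultaneous closings are processed one at a time. If $Q(\theta_k)<\Delta^2$ after $k$ closes, the owner opens a successor of weight $2w_k$. Otherwise the owner *retires*.

**Measurements.** On opening, test $k$ draws an independent uniform $U_k\in(0,1)$ and sets
$$h_k=\max\Big\{\delta,\sqrt{\frac{U_k}{\beta w_k}}\Big\},\qquad \rho_k=\frac{C_2\ell}{nh_k^q}\,\mathbb 1\{h_k\le2L\},\qquad \tau_k=\Big(\frac{8u}{h_k}\Big)^{1/\epsilon}.$$
If $\rho_k>0$, it estimates $e_k(\theta_*)$ by
$$\hat e_k=\frac1{n\rho_k}\sum_{t\text{ serves }k}[y_t-\hat f_t(x_t)]_{\tau_k}.$$

> **Algorithm 2: Audit by Policy Replay (APR), one trial**
>
> 1. Start $\mathrm{ONS}(\tau_0)$, with predictions $\hat f_t$, and open the initial tests.
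> 2. In each round, a fair coin selects a *learning round* or an *audit round*.
> 3. In a learning round, select at most one active test, choosing $k$ with probability $\gamma w_k$, and play $x_t^k$. If none is selected, play from $\lambda_t^{\Delta_0}$. Feed the round to the estimator.
> 4. In an audit round, *serve* at most one active test, choosing $k$ with probability $\rho_k$, by playing $x_t^k$. If none is served, play from $\lambda_t^{\Delta_0}$. Add $t$ to $I_k$ for every active $k$ and process the closings. Do not feed the estimator.
> 5. Raise an alarm as soon as one of the following occurs:
>    - (a) the rates $\rho_k$ of all tests opened so far sum to more than $1$;
>    - (b) a test with $\rho_k>0$ closes with $|\hat e_k|\ge h_k/2$;
>    - (c) $\sum_{i\le t}(\hat f_i(x_i)-y_i)>C_5T\Delta$.

Although there are exponentially many tests, Lemma 5 shows that their total weight is $O(d\ell)$. In particular, the probabilities in step 3 sum to at most $1/2$.

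**Theorem 4.** *Consider static environments with any link, or oblivious environments with the identity link. For every $B\ge d\sqrt T$, APR satisfies*
$$R_{\rm sym}=\widetilde O(B),\qquad R_{\rm all}=\widetilde O\big(d^{\frac{1+\epsilon}2}TB^{-\epsilon}+\bar R+d^{3/2}\sqrt T\big).$$

**Remark:** If $d\sqrt T\le B\le\bar R/d$, the first term is at least $\bar R$, and $\bar R\ge d^2\sqrt T$. The bound then matches Theorem 1. For $B=d\sqrt T$ and large $T$, the optimal general regret is $\widetilde\Theta(d^{(1-\epsilon)/2}T^{1-\epsilon/2})$ here, against $\widetilde\Theta(d^{(1+\epsilon)/2}T^{1-\epsilon/2})$ in adaptive environments.

## 4 Conclusion and Future Work

We determined how much a heavy-tailed GLB algorithm can gain from symmetry while keeping a guarantee without it. The answer changes by a factor $d$ when the environment can react to the agent.

Three questions remain. For oblivious changing sets with a nonlinear link, Theorems 1 and 3 give the exact dependence on $T$ and $B$, but leave a factor $d^\epsilon$ in $R_{\rm all}$. For static sets, we do not prove that the plateau $\bar R$ reached at $B=\bar R/d$ is optimal. Finally, APR enumerates a net, and we do not know a polynomial-time algorithm with its guarantee for changing sets.

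---

# Supplementary Material

In Sections A and B, we shift rewards so that $\mu(0)=0$ and extend $\mu$ to $\mathbb R$ with slopes in $[\kappa,L]$. We write $B=R_{\rm sym}$ there, and $\mathbf e_1,\dots,\mathbf e_d$ is the standard basis.

## A Proof of Theorem 1

Let $\Delta=c_0\min\{1,d^{(1+\epsilon)/2}B^{-\epsilon}\}$, for a small constant $c_0\le\min\{1/4,1/(8L)\}$. If $B>\kappa\Delta T/8$, the theorem follows from $R_{\rm all}\ge B$. Assume otherwise.

The decision set contains the *safe* arm $2\Delta\mathbf e_1$ and the *risky* arms, which are all unit vectors $a\perp\mathbf e_1$. The symmetric environment has parameter $\mathbf e_1/2$ and noise $\zeta\sim N(0,1/4)$. Each risky play costs at least $\kappa\Delta$ there. Hence the number $N$ of risky plays satisfies $\mathbb EN\le B/(\kappa\Delta)$, and $\Pr(N>T/2)\le1/4$.

For $w\perp\mathbf e_1$ with $\|w\|=2\Delta$, consider the parameter $\mathbf e_1/2+w$. The safe arm keeps its law. A risky arm with mean $z=\mu(a^\top w)$ pays $\zeta+\xi$. Here $\xi$ is independent of $\zeta$, equals $z/\pi$ with probability $\pi=(4|z|)^q\le1$, and is zero otherwise. We take $\xi=0$ if $z=0$. Then $\mathbb E\xi=z$ and $\mathbb E|\xi|^p\le4^{-p}$. The noise has $L^p$ norm at most $\frac12+2\cdot\frac14=1$, so Assumption 3 holds.

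Draw $w$ uniformly, independently of the symmetric run, and couple the two runs until the first nonzero $\xi$. For each unit $a$ we have $\mathbb E_w|a^\top w|^q\le C(\Delta/\sqrt d)^q$. The runs therefore differ with probability at most
$$C(\Delta/\sqrt d)^q\,\mathbb EN\le C\Delta^{1/\epsilon}d^{-q/2}B\le Cc_0^{1/\epsilon}\le\tfrac14 .$$
With probability at least $1/2$, the second run plays the safe arm at least $T/2$ times. Each such play costs $\mu(2\Delta)-\mu(\Delta)\ge\kappa\Delta$. Some $w$ thus has expected regret at least $\kappa\Delta T/4$. ∎

## B Proof of Theorem 2

Put $k=d-2$. If $\sqrt k<100L/\kappa$, then $d\le C$ and Theorem 1 suffices. Otherwise let
$$\Delta=\frac{c_0}\ell\min\{1,d^{\frac{1+3\epsilon}2}B^{-\epsilon}\},\qquad \sigma=\frac{100\Delta}{\sqrt k},$$
$$h=L\sigma\Big(\frac L\kappa+\sqrt{2\ln(20T)}\Big),\qquad \pi=(2h)^q .$$
We have $h\le C\Delta\sqrt{\ell/d}$, $q/2\le1/\epsilon$ and $1+q/2=(1+3\epsilon)/(2\epsilon)$. A small constant $c_0$ therefore ensures
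$$\Delta\le\frac1{1300},\qquad \pi\le1,\qquad \frac{\pi B}{\kappa\Delta}\le\frac k{20}. \tag{2}$$
As before, we may assume $B\le\kappa\Delta T/20$.

Let $Z$ be standard normal. At $b=L\sigma/\kappa$, the variable $[\mu(b+\sigma Z)]_h$ is at least $L\sigma$ when $Z\ge0$, and at least $-L\sigma|Z|$ otherwise. Its mean is therefore positive. In the same way, its mean is negative at $b=-L\sigma/\kappa$. By continuity we can fix $b$ with
$$|b|\le L\sigma/\kappa\le\Delta,\qquad \mathbb E[\mu(b+\sigma Z)]_h=0 . \tag{3}$$
The Gaussian tail bound gives
$$\Pr\big(|\mu(b+\sigma Z)|>h\big)\le1/(10T). \tag{4}$$

**Rewards.** For $|z|\le h$, let $F_z$ put mass $\frac\pi2(1\pm z/h)$ on $\pm h/\pi$ and the remaining mass on $0$. Its mean is $z$ and its $L^p$ norm is $1/2$, so its central $L^p$ norm is at most $1$. For $|z|>h$, let $F_z$ be the point mass at $z$.

**Decision sets.** Let $H_1=\operatorname{span}(\mathbf e_3,\dots,\mathbf e_d)$. The set $\mathcal D_t$ contains the safe arm $2\Delta\mathbf e_1$, which is noiseless. It also contains the risky arms $(\mathbf e_2+a)/2$ for all unit $a\in H_t$. A risky arm with mean $z$ has law $F_z$. If risky arm $a_t$ returns a nonzero reward, then $H_{t+1}=H_t\cap a_t^\perp$. Otherwise $H_{t+1}=H_t$.

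**Parameters.** The symmetric environment has parameter $\mathbf e_1/2$, so every risky arm has law $F_0$. For $w\in H_1$, the alternative has parameter $\theta_w=\mathbf e_1/2+2(b\mathbf e_2+w)$. Its risky arms have means $\mu(b+a^\top w)$. The safe arm has mean $\mu(\Delta)$ in all these environments.

Draw $w\sim N(0,\sigma^2I_{H_1})$. Consider first the *clipped run*, in which a risky arm with mean $z$ uses the law $F_{[z]_h}$.

**Lemma 1.** *The history of the clipped run has exactly the law of the history of the symmetric run. Given the first $t-1$ rounds, the projection of $w$ onto $H_t$ has law $N(0,\sigma^2I_{H_t})$.*

**Proof.** Fix the algorithm's random seed and use induction on $t$. A safe play reveals nothing. At a risky play, $a_t\in H_t$, so $a_t^\top w$ is conditionally $N(0,\sigma^2)$. By (3), the conditional law of the reward is $F_0$.

A zero reward has likelihood $1-\pi$ for every $w$, so it leaves the posterior unchanged. The likelihood of a nonzero reward depends on $w$ only through $a_t^\top w$. This coordinate is conditionally independent of the projection onto $H_t\cap a_t^\perp$, which therefore keeps its Gaussian law. □

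Let $N$ count risky plays. By Lemma 1, $\mathbb EN\le B/(\kappa\Delta)$ in the clipped run. Each of the following events has probability at most $1/10$.

1. $N>T/2$. This follows from Markov's inequality.
2. $\dim H_{T+1}<k/2$. The expected number of deletions is $\pi\,\mathbb EN\le k/20$, by (2).
3. $\dim H_{T+1}\ge k/2$, but the projection of $w$ onto $H_{T+1}$ has norm below $3\Delta$. Here we use Lemma 1, the inequality $\sigma\sqrt{k/800}\ge3\Delta$, and $\Pr(\chi_j^2\le j/400)\le(e/400)^{j/2}$.
4. $\|w\|>\sigma\sqrt{10k}$. This follows from Markov's inequality.
5. Some played risky arm has $|\mu(b+a_t^\top w)|>h$. This follows from Lemma 1, (4) and a union bound.

With probability at least $1/2$, none of them occurs. In that case the clipped run coincides with the run under $\theta_w$, under the natural coupling. Also $\|\theta_w\|\le\frac12+2(\Delta+317\Delta)\le1$, so $\theta_w$ is admissible.

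Since $H_{T+1}\subseteq H_t$, every round then offers a risky arm with mean at least $\mu(b+3\Delta)\ge\mu(2\Delta)$. The safe arm is played at least $T/2$ times, so the regret is at least $\kappa\Delta T/2$. Hence some admissible $\theta_w$ has expected regret at least $\kappa\Delta T/4$. ∎

## C Proof of Theorem 3

### C.1 General Bounds

Put $r_t=f_*-\hat f_t$ and $s_t=(\max_{\mathcal D_t}f_*-\max_{\mathcal D_t}\hat f_t)_+$. The regret of round $t$ is at most
$$s_t+\hat g_t(x_t)-r_t(x_t). \tag{5}$$
Since $|r_t|\le2L$, the residual $Y=y_t-\hat f_t(x_t)$ has conditional $p$-th absolute moment at most $u=(1+2L)^p$. Conditionally on the past and $x_t$, it follows that
$$\big|\mathbb E[Y]_\tau-r_t(x_t)\big|\le u\tau^{-\epsilon},\qquad \mathbb E[Y]_\tau^2\le u\tau^{1-\epsilon}. \tag{6}$$

**Lemma 2.** *Let $\tau\ge1$. Suppose that $\mathrm{ONS}(\tau)$ is fed a set $J$ of at most $T$ rounds, each selected before its reward is seen. Its errors satisfy*
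$$\mathbb E\sum_{t\in J}r_t(x_t)^2\le C\big(d\ell\tau^{1-\epsilon}+\tau^{-2\epsilon}\,\mathbb E|J|\big).$$
*If the environment is symmetric and $\tau=\tau_0$, the left side is at most $Cd\ell$.*

**Proof.** For $t\in J$, put $a_t=x_t^\top(\theta_*-\hat\theta_t)$ and $z_t=[y_t-\hat f_t(x_t)]_\tau$. Projection does not increase the distance to $\theta_*$, so
$$\|\hat\theta_{t+1}-\theta_*\|_{V_{t+1}}^2\le\|\hat\theta_t-\theta_*\|_{V_t}^2+\tfrac\kappa2a_t^2-2z_ta_t+z_t^2\|x_t\|_{V_{t+1}^{-1}}^2 .$$
Let $\mathbb E_t$ condition on everything before $y_t$. From $r_t(x_t)a_t\ge\kappa a_t^2$ and (6),
$$2a_t\mathbb E_tz_t\ge\kappa a_t^2-u^2\tau^{-2\epsilon}/\kappa. \tag{7}$$
Moreover,
$$\tfrac\kappa2\|x_t\|_{V_{t+1}^{-1}}^2=1-\frac{\det V_t}{\det V_{t+1}}\le\ln\frac{\det V_{t+1}}{\det V_t},$$
and these terms sum to at most $d\ln(1+\kappa T/2)$. Sum over $J$, take expectations, and use (6), (7) and $|r_t(x_t)|\le L|a_t|$. This proves the first claim.

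Under symmetry, $\mathbb E_t[\eta_t]_{\tau_0}=0$. The difference $z_t-[\eta_t]_{\tau_0}$ is zero or has the sign of $a_t$. It equals $r_t(x_t)$ when $|\eta_t|\le2$, which has conditional probability at least $1/2$. Thus $2a_t\mathbb E_tz_t\ge\kappa a_t^2$, and the last term of (7) disappears. □

**Lemma 3.** *For every $\Delta>0$,*
$$\mathbb E_{\lambda_t^\Delta}\hat g_t\le\Delta,\qquad s_t\le\Delta+\frac{Cd}\Delta\,\mathbb E_{\lambda_t^\Delta}r_t^2 .$$

**Proof.** The first claim follows from $\omega\hat g_t\le\Delta$. For the second, (1) with $z=\theta_*-\hat\theta_t$ gives
$$r_t(x)^2\le(\Delta+\hat g_t(x))\cdot\frac{L^2d}{\kappa^2\Delta}\,\mathbb E_{\lambda_t^\Delta}r_t^2 .$$
Apply $\sqrt{ab}\le a+b/4$ in the identity $f_*(x)-\max_{\mathcal D_t}\hat f_t=r_t(x)-\hat g_t(x)$, and maximize over $x$. □

**Lemma 4.** *Suppose that a trial has expected regret at most $A'$ throughout one of the families. On symmetric members, suppose that its expected regret is at most $B'$ and its alarm probability is at most $1/2$. Then the full algorithm satisfies $R_{\rm sym}\le2B'+2L$ and $R_{\rm all}\le C\ell(A'+\bar R)$.*

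**Proof.** Given the history before a trial, the remaining environment belongs to the same family. We may pad it to length $T$, since this can only increase regret and alarm probability.

Under symmetry, trial $i$ is reached with probability at most $2^{1-i}$. The fallback is reached with probability at most $1/T$ and costs at most $2LT$. This proves the first bound.

For the fallback, Lemma 2 gives $\mathbb E\sum_tr_t(x_t)^2\le C\ell T(d/T)^{2/q}=C\ell\bar R^2/(dT)$. By (5), Lemma 3 and Cauchy–Schwarz, its expected regret is at most $C\ell\bar R$. Adding the trials proves the second bound. □

### C.2 One Trial of ABR

We have $\delta\le1$, $\rho\le1$ and $\Delta_0\le\Delta$. All sums below stop at the end of the trial. Lemma 2, applied to the second estimator, gives
$$\mathbb E\sum_{\rm audit}(f_*-\tilde f_t)(x_t)^2\le C(d\ell\delta^{2-q}+\rho T\delta^2)\le Cd\ell\delta^{2-q}. \tag{8}$$

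**Symmetric noise.** Lemma 2 gives $\mathbb E\sum_tr_t(x_t)^2\le Cd\ell$. With (8), the statistic in step 4 has mean at most $\Gamma/2$ for large $C_0$. The alarm probability is thus at most $1/2$.

The law of $x_t$ dominates $\frac12\lambda_t^{\Delta_0}$, so Lemma 3 gives $\mathbb E\sum_ts_t\le C\ell d\sqrt T$. Also,
$$\mathbb E\sum_t\hat g_t(x_t)\le T\Delta_0+\rho T\Delta=d\sqrt T+d^{3/2}\delta^{-1/\epsilon}\le2B,$$
and $\mathbb E\sum_t|r_t(x_t)|\le C\sqrt{Td\ell}$. By (5), we may take $B'=C\ell B$.

**General noise.** The statistic in step 4 never exceeds $\Gamma+4L^2$. With (8), this gives $\mathbb E\sum_{\rm audit}r_t(x_t)^2\le C\Gamma$. Each round is audited with probability $\rho$, so
$$\mathbb E\sum_t\big(\mathbb E_{\lambda_t^{\Delta_0}}r_t^2+\mathbb E_{\lambda_t^\Delta}r_t^2\big)\le C\Gamma/\rho\le C\ell T\delta^2 .$$
Lemma 3 now gives $\mathbb E\sum_ts_t\le C\ell T\Delta$. The other two terms of (5) contribute at most $T\Delta$ and $C\sqrt\ell\,T\delta$. Hence we may take $A'=C\ell\sqrt d\,T\delta$. Lemma 4 and the definition of $\delta$ complete the proof. ∎

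## D Proof of Theorem 4

### D.1 The Total Weight of the Tests

A round $t\in I_k$ increases $ne_k(\theta_k)$ by
$$\big(f_{\theta_k}(x_t^k)-\max\nolimits_{\mathcal D_t}\hat f_t\big)+\hat g_t(x_t^k)\in[\Delta,2L]. \tag{9}$$
Therefore $|I_k|\le n$, and the sum of (9) over $I_k$ is at most $n\Delta+2L$. If a test of weight $1$ closes, its owner retires. Each owner thus has at most $m+1$ tests, all of weight at most $1$.

**Lemma 5.** *There is a constant $C_1$ such that, for every $\Delta\ge1/T$ and every sequence of estimates in the unit ball, the total weight of the opened tests is at most $C_1d\ell$.*

**Proof.** Write $\bar\theta=(\theta,1)$. Each closed test has a vector $\phi_k\in\mathbb R^{d+1}$ with $\|\phi_k\|^2\le2$ and
$$\kappa|\phi_k^\top\bar\theta|\le|e_k(\theta)|\le L|\phi_k^\top\bar\theta|\qquad\text{for }\|\theta\|\le1 . \tag{10}$$
For the identity link, take $\phi_k=\frac1n\sum_{t\in I_k}(x_t^k,-\hat f_t(x_t^k))$. For a static set, all $x_t^k$ equal one arm $x$. Choose $z\in[-1,1]$ such that $\mu(z)$ is the average of $\hat f_t(x)$ over $I_k$, and take $\phi_k=\frac{|I_k|}n(x,-z)$.

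Maintain the matrix
$$M=\frac{\Delta^2}{2\kappa^2}I+\sum_{k\text{ closed}}w_k\phi_k\phi_k^\top .$$
Suppose that test $k$ gets a successor, so that $Q(\theta_k)<\Delta^2$. Just before $k$ is added to $M$, (10) gives $\bar\theta_k^\top M\bar\theta_k\le2\Delta^2/\kappa^2$ and $|\phi_k^\top\bar\theta_k|\ge\Delta/L$. By Cauchy–Schwarz, $\|\phi_k\|_{M^{-1}}^2\ge\kappa^2/(2L^2)$. Adding $k$ thus increases $\ln\det M$ by at least $w_k\kappa^2/(4L^2)$.

Let $\Sigma$ be the total weight. The initial tests contribute at most $1$, and every other test has twice the weight of its predecessor. Bounding the determinant by the trace yields
$$\Sigma\le1+\frac{8L^2}{\kappa^2}(d+1)\ln\Big(1+\frac{4\kappa^2T^2\Sigma}{d+1}\Big).$$
Thus $y=\Sigma/(d+1)$ satisfies $y\le C\ell+C\ln(1+y)$, and so $y\le C\ell$. □

### D.2 Accuracy of the Measurements

For the analysis, continue the trial to round $T$ regardless of alarms, but stop serving tests after alarm (a). Let $t_{\rm a}$ be the round of the first alarm, or $T$ if there is none. Let $\mathcal L$ consist of all the fair coins, together with the choices and rewards of the learning rounds.

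The predictions, tests, sets $I_k$ and closing times are determined by $\mathcal L$. Audit rewards affect none of them. Because the environment is oblivious, $\mathcal L$ is independent of the variables $U_k$, which we index by owner and weight. Given $\mathcal L$ and all $U_k$, the audit rounds are independent of one another.

Write $e_k=e_k(\theta_*)$, and note that $|e_k|\le2L$. For $z\ge\delta$,
$$\Pr(h_k\le z\mid\mathcal L)=\min\{1,\beta w_kz^2\}. \tag{11}$$
Integrating against $qz^{-q-1}$ gives $\mathbb E[h_k^{-q}\mid\mathcal L]\le\frac q{q-2}\beta w_k\delta^{2-q}$. Since $\beta W=\ell/(8\delta^2)$,
$$\mathbb E[\rho_k\mid\mathcal L]\le\bar\rho\,\frac{w_k}W,\qquad\text{where }\ \bar\rho=\frac{C_2q}{8(q-2)}\cdot\frac{\ell^2}{n\delta^q}. \tag{12}$$
We have $1/n\le Cd\ell/T$. Once $C_1,C_2,C_3$ are fixed, a large $C_4$ therefore ensures
$$\bar\rho\le\tfrac1{10},\qquad\gamma W\le\tfrac12,\qquad n\Delta\ge2L,\qquad\delta\ge L/T. \tag{13}$$
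In particular, the sum of (9) over any $I_k$ is at most $2n\Delta$.

**Lemma 6.** *Let $\mathcal G$ be the event that $|\hat e_k-e_k|\le h_k/4$ for every test with $\rho_k>0$ that closes no later than alarm (a), or by round $T$ if that alarm never occurs. For large $C_2$, we have $\Pr(\mathcal G^c)\le1/(10T)$.*

**Proof.** Condition on $\mathcal L$ and all $U_k$. This determines which tests are concerned. By (6), the bias of $\hat e_k$ is at most $u\tau_k^{-\epsilon}=h_k/8$.

The estimate is a sum of at most $n$ independent terms, each bounded by $\tau_k/(n\rho_k)$. Their variances sum to at most $u\tau_k^{1-\epsilon}/(n\rho_k)=h_k\tau_k/(8n\rho_k)$. By Bernstein's inequality, the estimate deviates from its mean by more than $h_k/8$ with probability at most
$$2\exp(-c\,n\rho_kh_k/\tau_k)\le2\exp(-c\,C_2\ell).$$
By (11), the expected number of tests with $\rho_k>0$ is at most $4L^2\beta W\le L^2T$. A union bound proves the claim. □

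We need two more bounds, both valid for general noise. First, the active tests and their arms are determined before the coin of the round. Any sum over them has the same expectation on learning rounds as on audit rounds. With Lemma 3, (9) and (12), this gives
$$\mathbb E\sum_{t\le T}\hat g_t(x_t)\le T\Delta_0+2n\Delta(\gamma W+\bar\rho). \tag{14}$$
By (13), the right side is at most $3T\Delta$. It is also $\widetilde O(B)$, because
$$n\Delta\gamma W=\widetilde O(d^{3/2}/\delta)=\widetilde O(\sqrt{dT}),\qquad n\Delta\bar\rho=\widetilde O(\sqrt d\,\delta^{-1/\epsilon})=\widetilde O(B). \tag{15}$$

Second, the inequality of Davis (1970) bounds the expected maximum of a martingale's absolute value by a constant times its expected square function. Hence
$$\mathbb E\max_{t\le T}\Big|\sum_{i\le t}\eta_i\Big|\le C\,\mathbb E\Big(\sum_{t}\eta_t^2\Big)^{1/2}\le C\,\mathbb E\Big(\sum_t|\eta_t|^p\Big)^{1/p}\le CT^{1/p}\le CT\Delta. \tag{16}$$

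### D.3 Symmetric Noise

Let $\mathcal E=\sum_kw_k\sum_{t\in I_k}r_t(x_t^k)^2$. By Lemma 2, the expected squared error over learning rounds is at most $Cd\ell$. Comparing learning and audit rounds as above gives $\gamma\,\mathbb E\mathcal E\le Cd\ell$. Also, each round is a learning round drawn from $\lambda_t^{\Delta_0}$ with probability at least $1/4$. For large $C_3$, we obtain
$$\mathbb E\mathcal E\le\frac n{160\beta}\le n\Delta^2,\qquad\mathbb E\sum_t\mathbb E_{\lambda_t^{\Delta_0}}r_t^2\le Cd\ell. \tag{17}$$
Lemma 3 gives $\mathbb E\sum_ts_t\le C\ell d\sqrt T$.

Next we bound $\sum_t|r_t(x_t)|$. For rounds that serve no test, use Cauchy–Schwarz with Lemma 2 and (17). For rounds that serve a test, use $|r_t|\le\Delta+r_t^2/\Delta$ and (12). This yields
$$\mathbb E\sum_t|r_t(x_t)|\le C\sqrt{Td\ell}+\frac{\bar\rho}W\Big(Wn\Delta+\frac{\mathbb E\mathcal E}\Delta\Big)\le C\sqrt{Td\ell}+2n\Delta\bar\rho. \tag{18}$$
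By (5), (14), (15) and (18), the trial has expected regret $\widetilde O(B)$.

It remains to bound the probability of an alarm.

- Alarm (a) has probability at most $\bar\rho\le1/10$, by (12), Lemma 5 and Markov's inequality.
- On $\mathcal G$, a first alarm of type (b) requires $h_k\le4|e_k|$ for some $k$. Cauchy–Schwarz gives $\sum_kw_ke_k^2\le\mathcal E/n$. By (11) and (17), the probability is at most $16\beta\,\mathbb E\mathcal E/n\le1/10$.
- The statistic in (c) equals $-\sum_{i\le t}(r_i(x_i)+\eta_i)$. By (16) and (18), its expected maximum absolute value is at most $CT\Delta$. For large $C_5$, this alarm has probability at most $1/10$.

Adding $\Pr(\mathcal G^c)$ leaves the total below $1/2$.

### D.4 General Noise

Choose $\theta^\circ\in\mathcal N$ within distance $1/T$ of $\theta_*$. Let $t^\circ$ be its retirement round, or $T$ if it never retires.

In each audit round $t\le t^\circ$, this candidate has an open test. If the test is inactive, then $s_t\le\Delta+L/T$. If it is active, then $s_t$ is at most the increment (9) plus $L/T$. Consequently,
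$$\sum_{t\le t^\circ,\ \rm audit}s_t\le T\Delta+L+2(m+1)n\Delta\le C\ell T\Delta. \tag{19}$$

We claim that $\Pr(t_{\rm a}>t^\circ)\le2/T$. Condition on $\mathcal L$, and suppose that $\theta^\circ$ retires, since otherwise $t_{\rm a}\le t^\circ$ trivially. At retirement, $Q(\theta^\circ)\ge\Delta^2$. Also $|e_k(\theta^\circ)-e_k|\le L/T\le\delta$ for every test. Lemma 5 and the triangle inequality give
$$\sqrt{Q(\theta_*)}\ge\Delta-\sqrt W\delta=\tfrac34\Delta .$$
Summing over the tests closed by then,
$$\sum_{k:\,|e_k|\ge\delta}w_ke_k^2\ge\tfrac9{16}\Delta^2-W\delta^2=\tfrac12\Delta^2 .$$
By (11) and independence, the probability that none of these tests has $h_k\le|e_k|$ is at most $e^{-\beta\Delta^2/2}\le1/T$. A test with $h_k\le|e_k|$ has $\rho_k>0$. On $\mathcal G$, it raises alarm (b) when it closes, unless an alarm has already occurred. With Lemma 6, this proves the claim.

Both $s_t$ and the event $\{t\le t_{\rm a}\}$ are determined before the coin of round $t$. The claim, (19) and $s_t\le2L$ give
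$$\mathbb E\sum_{t\le t_{\rm a}}s_t=2\,\mathbb E\sum_{t\le t_{\rm a},\ \rm audit}s_t\le C\ell T\Delta .$$
Alarm (c) has not occurred before round $t_{\rm a}$, so
$$-\sum_{t\le t_{\rm a}}r_t(x_t)\le C_5T\Delta+\max_{t\le T}\Big|\sum_{i\le t}\eta_i\Big|+2L .$$
Combining these bounds with (5), (14) and (16), the trial has expected regret at most $C\ell T\Delta=\widetilde O(\sqrt d\,T\delta)$. The three terms in the definition of $\delta$ give the three terms of the theorem, and Lemma 4 completes the proof. ∎
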